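# Worst-Case Backlog Online Conformal Prediction for Safe Dynamics Adaptation from Outputs without Disturbance Derivative Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online conformal prediction lets a safety-critical controller tune its robustness margin during operation. The long-run safety theorem of Cherenson and Panagou for adaptive systems requires exact state measurements, a known Lipschitz constant for the residual disturbance, and feasibility of the controller at every step. We prove a finite-time, pathwise theorem that needs none of these. We assume instead that the controller recovers safety in a fixed time once its margin covers the error, and that the error is within the controller's capacity often enough. The margin is set by the largest backlog of miscoverage among the trajectories consistent with the measured outputs. For nonlinear plants, with no observability assumption, its limit superior is no larger than that of any rule that reads the same data and has a sufficiently fast coverage guarantee. For stabilizable linear plants with continuously measured outputs and a known noise bound, we give a necessary and sufficient condition for bounded margins when no disturbance bound is known. The update is a scalar recursion when the scores are measured, and a nonconvex optimization in general.

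## I. Introduction

A controller that learns its model online benefits from the learning only if its safety margin shrinks with the model error. Online conformal prediction (OCP) adjusts such a margin from past errors without distributional assumptions [2], [3], and it has been combined with motion planners and safety filters [4]–[6]. Cherenson and Panagou [1] brought it to continuous-time dynamics adaptation. Their Staggered Integral OCP (SI-OCP) calibrates the integrated model residual and converts the result to a pointwise disturbance bound. They show that the long-run average probability of safety over a prediction horizon is at least $1-\alpha$.

Their theorem has three restrictive hypotheses. The **state is measured exactly**. The residual has a **known Lipschitz constant in time**, which excludes jumps and white noise. The robust controller is **feasible at every step**, even just after a miscoverage. Relaxing the first two is posed as future work in [1].

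Partial observation is the main obstacle, because the controller may never learn whether a margin was exceeded. OCP has been extended to decision losses [7], [8], shielding [9], delayed labels [10], corrupted coverage indicators [11], and queried labels [12]. Each of these methods receives some label, loss, or coverage indicator. Conformal bounds on estimation error have been calibrated on held-out trajectories [13] and used in safety certificates [14], and probabilistic state sets have been learned from recorded input–output trajectories [15]. Those guarantees are statistical and do not hold on every path.

We propose **Worst-Case Backlog OCP (WB-OCP)**. It scores the issued margins along every trajectory that could have produced the data, and it responds to the trajectory on which they performed worst. Sets of consistent trajectories come from set-membership estimation [16]. Maximizing an accumulated cost over them is the information-state idea of partially observed games [17], and the backlog follows Lindley's recursion [18]. For measured scores, our safety argument is a delayed form of the argument in conformal decision theory [7].

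Our contributions are: 1) a safety bound on every time interval for nonlinear output-feedback systems with a recovering controller, together with a construction of such controllers whose planner may be infeasible at any step after the first; 2) a proof that the margin asymptotically matches every rule with a sufficiently fast coverage guarantee, and that the finite-time constants are sharp to leading order in a scalar case; and 3) for stabilizable linear plants with continuously measured outputs and bounded noise, an exact condition under which bounded margins exist without a known disturbance bound.

## II. Problem Formulation

### A. System Dynamics

We write the plant in integral form:

$$x(t)=x(0)+\int_0^t f_{\rm nom}(x,u,\hat\theta)\,ds+w(t),\qquad y=h(x)+v. \tag{1}$$

Here $x\in\mathbb R^n$, $v$ is sensor noise, and the accumulated residual $w$ is continuous with $w(0)=0$. The output is observed on a fixed set of times, which may be discrete. Closed-loop solutions are assumed to exist for all time. The setting of [1] has $y=x$ and $w=\int d$ with $d$ Lipschitz.

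Let $t_k=k\Delta t$ and $T_p=P\Delta t$, with $P\ge1$ an integer. The $k$th window is $W_k=[t_k,t_k+T_p]$. It is *safe* if $x$ stays in the safe set $\mathcal S$ throughout $W_k$.

### B. Adaptation

The model $f_{\rm nom}$ includes a learned term whose parameters $\hat\theta$ follow any causal law driven by inputs and outputs. The *data* at time $t_K$ are the outputs observed up to $t_K$ and the inputs, parameters, and references generated before $t_K$.

A *trajectory* $\xi$ consists of all these signals together with $(x,w,v)$. Prior knowledge, such as a noise bound, is a set $\Omega$ of trajectories that contains the realized trajectory $\xi^\circ$.

**Definition 1 (Explanations).** The set $\Omega_K$ consists of the trajectories in $\Omega$ that have the same data as $\xi^\circ$ at time $t_K$.

Thus $\Omega_K$ is known at time $t_K$, and $\xi^\circ\in\Omega_{K+1}\subseteq\Omega_K$.

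We also fix a *size* $|\xi|_K\in[0,\infty)$, determined by $\xi$ on $[0,t_K]$ and nondecreasing in $K$. It discounts very large explanations when no disturbance bound is known. The choice $|\xi|_K\equiv0$ is allowed.

### C. Online Conformal Prediction

A *score* $s_k(\xi)\in[0,\infty]$ is any quantity determined by $\xi$ on $[0,t_{k+P}]$. It need not be computable from the data.

Fix $\alpha\in(0,1)$. The *excess* of a binary sequence $(e_k)$ at time $K$ is

$$\max_I\sum_{k\in I}(e_k-\alpha),$$

where $I$ ranges over the integer intervals in $\{0,\dots,K-P\}$, including the empty one. Let $X_K(\xi,b)$ be the excess of $\mathbf 1(s_k(\xi)>b)$.

If all scores are at most $b$, then $X_K=0$. If the frequency of $s_k>b$ converges to a limit at most $\alpha$, then $X_K=o(K)$, because the partial sums are a nonincreasing linear function plus $o(K)$.

**Definition 2 (Rule and Slack).** A *rule* maps the data at each time $t_k$ to a margin $q'_k\ge0$. It has *slack* $\gamma$ if, for all $\xi\in\Omega$ and all $K$, the excess of $\mathbf 1(s_k(\xi)>q'_k)$ at time $K$ is at most $\gamma_K(|\xi|_K)$. Here $q'_k$ is computed from the data of $\xi$, and each $\gamma_K$ is a nondecreasing function.

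### D. Safety-Critical Controller

The controller receives a margin $q_k$ at time $t_k$. Given an integer recovery time $R\ge0$ and a capacity $\bar q\in(0,\infty]$, define

$$\underline q_k=\min\big(\{\bar q\}\cup\{q_j:\ \max(0,k-R)\le j\le k+P-1\}\big).$$

**Definition 3 (Recovering Controller).** The controller is *recovering* if, for every $k$, the inequality $s_k(\xi^\circ)\le\underline q_k$ implies that $W_k$ is safe.

The always-feasible robust controllers of [1] are recovering with $s_k=\sup_{W_k}\|d\|$, $R=0$, and $\bar q=\infty$. The next construction obtains the property without recursive feasibility. It uses the committed trajectories of gatekeeper [19].

Let $\mathcal S=\{x:Hx\in\mathcal Z\}$ and $\bar q<\infty$. A reference $r$ has *clearance* $q$ at time $t$ if the closed ball of radius $q$ about $Hr(t)$ lies in $\mathcal Z$. A *plan* at $t_j$ is a continuous reference on $[t_j,\infty)$ that

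- starts from the current reference value,
- has clearance $\min(q_j,\bar q)$ at all times, and
- has clearance $\bar q$ from $t_{j+R}$ on.

At each step a planner looks for a plan. If it finds none, the previous plan stays in force.

**Proposition 1.** *If a plan is available at $t_0$, this controller, with any tracking feedback, is recovering for the score*

$$s_k=\max_{t\in W_k}\|H(x(t)-r(t))\|. \tag{2}$$

*Proof.* Let $t\in[t_j,t_{j+1}]\subseteq W_k$, and let the plan in force on this interval date from $t_i$, so that $i\le j\le k+P-1$. If $i\ge k-R$, its clearance is at least $\underline q_k$. Otherwise $t\ge t_{i+R}$, and its clearance is $\bar q\ge\underline q_k$. In both cases $s_k\le\underline q_k$ gives $Hx(t)\in\mathcal Z$. ∎

### E. Problem Statement

**Problem 1.** Choose $q_k$ from the data so that the long-run fraction of safe windows is at least $1-\alpha$, with margins as small as the data permit.

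## III. Safe Dynamics Adaptation with Worst-Case Backlog Online Conformal Prediction

### A. Algorithm and Main Guarantee

For an explanation $\xi$, define its losses under the margins actually issued, and its *backlog*, by

$$\ell_k(\xi)=\mathbf 1\big(s_k(\xi)>\underline q_k\big),\qquad Q_K(\xi)=\max_{i\ge0}\sum_{k=i}^{K-P}\big(\ell_k(\xi)-\alpha\big). \tag{3}$$

Empty sums are zero. Equivalently, $Q_K=0$ for $K<P$, and afterwards $Q_K=[Q_{K-1}+\ell_{K-P}-\alpha]_+$. The backlog involves only $q_0,\dots,q_{K-1}$, and $0\le Q_K\le K$. The next margin is

$$q_K=\sup_{\xi\in\Omega_K}\big[\eta_KQ_K(\xi)-|\xi|_K\big]_+ . \tag{4}$$

In particular $q_0=0$ and $q_K\le K\eta_K$.

> **Algorithm 1: WB-OCP**
>
> **Input:** $\alpha$, $P$, $R$, $\bar q$, the set $\Omega$, a score, a size, and positive nonincreasing step sizes $\eta_K$.
>
> For $K=0,1,2,\dots$:
> 1. Read the new outputs and form $\Omega_K$.
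> 2. Compute $q_K$ from (3) and (4).
> 3. Run the controller on $[t_K,t_{K+1})$ with margin $\min(q_K,\bar q)$.

**Remark 1.** If the score is computable from the data and $|\xi|_K\equiv0$, then (4) reads $q_K=\eta_KQ_K$, with one scalar recursion. Any computable upper bound on a score may serve as the score, since the controller remains recovering. For example, if $y=Hx+v$ is observed continuously and $\|v\|\le\varepsilon$, one may use $\sup_{W_k}\|y-Hr\|+\varepsilon$. In general (4) is nonconvex, and we make no claim that it can be solved efficiently.

Write $\tau=(1-\alpha)(P+R)$ and

$$\bar X_K(b)=\sup\{X_K(\xi,b):\ \xi\in\Omega_K,\ |\xi|_K\le K\eta_K\},\qquad \sup\emptyset=0.$$

**Theorem 1.** *Let $\xi^\circ\in\Omega$, let the controller be recovering, and let the margins come from Algorithm 1. Let $b\in[0,\bar q]$ be any finite number. It need not be known to the algorithm.*

*(a) Finite-time safety. For every $K\ge P$ and every interval $I\subseteq\{0,\dots,K-P\}$,*

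$$\#\{k\in I: W_k\text{ unsafe}\}\le\sum_{k\in I}\ell_k(\xi^\circ)\le\alpha|I|+\frac{b+|\xi^\circ|_K}{\eta_K}+X_K(\xi^\circ,b)+\tau. \tag{5}$$

*(b) Long-run safety. If $1+|\xi^\circ|_K=o(K\eta_K)$ and $X_K(\xi^\circ,b)=o(K)$, then the fraction of safe windows has limit inferior at least $1-\alpha$. If these conditions hold almost surely and the safety events are measurable, then*

$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\Pr\big(x(t)\in\mathcal S\ \ \forall t\in[t_k,t_k+T_p]\big)\ge1-\alpha. \tag{6}$$

*(c) Size of the margin. For every $K$,*

$$q_K\le b+\eta_K\big(\bar X_K(b)+\tau\big). \tag{7}$$

*Moreover, let $q'_K$ be the margins that any rule with slack $\gamma$ produces on the data of $\xi^\circ$. If $\eta_K\big(1+\gamma_K(K\eta_K)\big)\to0$, then*

$$\limsup_{K\to\infty}\min(q_K,\bar q)\le\limsup_{K\to\infty}q'_K. \tag{8}$$

*Proof.* We first show that for every $K\ge1$ and every $\xi\in\Omega_K$,

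$$Q_K(\xi)\le\frac{b+|\xi|_K}{\eta_K}+X_K(\xi,b)+\tau. \tag{9}$$

Let $J$ be the last index in $\{0,\dots,K-1\}$ with $q_J\le b$. It exists because $q_0=0$. Since $\xi\in\Omega_J$, equation (4) gives

$$Q_J(\xi)\le\frac{q_J+|\xi|_J}{\eta_J}\le\frac{b+|\xi|_K}{\eta_K}.$$

Split a sum that attains $Q_K(\xi)$ into three parts, any of which may be empty.

- The terms with $k\le J-P$ add up to at most $Q_J(\xi)$.
- There are at most $P+R$ terms with $J-P<k\le J+R$. They add up to at most $\tau$.
- For $J+R<k\le K-P$, every margin in $\underline q_k$ has its index in $[J+1,K-1]$. Hence $\underline q_k\ge b$ and $\ell_k(\xi)\le\mathbf 1(s_k(\xi)>b)$. These terms add up to at most $X_K(\xi,b)$.

This proves (9).

(a) The first inequality is Definition 3. If $I$ ends at $j$, then $\sum_{k\in I}(\ell_k(\xi^\circ)-\alpha)\le Q_{j+P}(\xi^\circ)$. Apply (9) at time $j+P\le K$, and note that its right side is nondecreasing in time.

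(b) Take $I=\{0,\dots,K-P\}$ in (5) and divide by $K$. Fatou's lemma then gives (6).

(c) An explanation with $|\xi|_K>K\eta_K$ contributes zero to (4), since $Q_K\le K$. For every other explanation, (9) gives

$$\eta_KQ_K(\xi)-|\xi|_K\le b+\eta_K(\bar X_K(b)+\tau).$$

This proves (7).

For (8), we may assume $\limsup q'_K<\bar q$. Take a finite $b$ with $\limsup q'_K<b\le\bar q$, and choose $k_0$ so that $q'_k\le b$ for $k\ge k_0$. Every $\xi\in\Omega_K$ has the data of $\xi^\circ$, so the rule issues the same margins $q'_0,\dots,q'_K$ on $\xi$. For $k\ge k_0$, the event $s_k(\xi)>b$ therefore implies $s_k(\xi)>q'_k$. It follows that

$$\bar X_K(b)\le k_0+\gamma_K(K\eta_K).$$

By (7), $\limsup q_K\le b$. Now let $b$ decrease to $\limsup q'_K$. ∎

Recovery was used only to pass from losses to unsafe windows. The bounds on losses and margins hold for any controller.

**Remark 2 (Relation to [1]).** The integral score of [1] is $\max_{t,t'\in W_k}\|w(t')-w(t)\|$. The analysis there assumes that it is bounded by some $B$ and that $d$ is $L_d$-Lipschitz. These assumptions give $\|d\|\le b:=B/T_p+L_dT_p/2$. With the score $\sup_{W_k}\|d\|$, zero size, and a constant step, (5) bounds the number of unsafe windows in every interval by

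$$\alpha|I|+b/\eta+(1-\alpha)P.$$

This yields the safety conclusion of [1, Theorem 1] for WB-OCP, with the limit read as a limit inferior. It uses only the boundedness of $d$, and the algorithm does not use $L_d$.

**Remark 3.** With zero size and $\eta_K\to0$, the comparison (8) covers every rule with slack $o(1/\eta_K)$. Any prescribed sublinear slack can be covered by letting $\eta_K$ decay fast enough, while keeping $K\eta_K\to\infty$. Competitors must control miscoverage on intervals. Comparison with a margin that is valid only on average in hindsight faces known obstructions, even with observed labels [8], [20].

Bounds (5) and (7) cannot both be improved to leading order. Consider the scalar plant $\dot x=u+d$ with measured state, the score $\sup_{W_k}|d|$, zero size, $R=0$, $\bar q=\infty$, and a constant step $\eta$. Put $\delta=\eta(1-\alpha)P$. Whenever $|d|\le b$, Theorem 1 gives $q_K\le b+\delta$ and a miscoverage excess of at most $(1-\alpha)P(b/\delta+1)$.

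**Proposition 2.** *For this plant, suppose that a rule satisfies $q'_k\le b+\delta$ for every $b\ge0$ and every disturbance with $|d|\le b$. Then, for each $b>\delta$, the supremum of its miscoverage excess over $|d|\le b$ is at least $(1-\alpha)P(b/\delta-1)$.*

*Proof.* Take $\delta<\delta'<b$ and $d(t)=\min(\delta't/T_p,b)$. Let $0\le k\le P(b/\delta'-1)$. The data at $t_k$ also arise from the disturbance that is frozen at $\delta'k/P$ from $t_k$ on. Hence

$$q'_k\le\delta'k/P+\delta<\delta'(k+P)/P=s_k.$$

More than $P(b/\delta'-1)$ consecutive windows are therefore miscovered. Let $\delta'\downarrow\delta$. ∎

### B. Linear Plants with No Known Disturbance Bound

We now determine when the outputs carry enough information to keep the margin bounded. Consider

$$x(t)=x(0)+\int_0^t(Ax+g)\,ds+Ew(t),\qquad y=Cx+v,\qquad\|v(t)\|\le\varepsilon. \tag{10}$$

The output is observed at all times, $\varepsilon\ge0$ is known, and $(A,E)$ is stabilizable. The signal $g$ belongs to the data. It may contain the input and any learned nonlinear model evaluated on measured or estimated quantities.

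Let $\Omega$ contain all trajectories of (10), with no bound on $w$. Use the score (2) and the size $|\xi|_K=\max_{[0,t_K]}\|x\|$. Call a trajectory *bounded* if its state and scores are bounded. A rule has *long-run coverage* on a trajectory if the frequency of $s_k>q'_k$ has limit superior at most $\alpha$. Define

$$\rho=\sup\big\{\|H\chi\|:\ \omega\in\mathbb R,\ \chi\in\mathbb C^n,\ (i\omega I-A)\chi\in\operatorname{im}E,\ \|C\chi\|\le\varepsilon\big\}, \tag{11}$$

where the image is taken over $\mathbb C$. This is the largest constrained-output amplitude of an oscillation that the noise can conceal.

**Theorem 2.** *For (10), a rule with long-run coverage and bounded margins on every bounded trajectory exists if and only if $\rho<\infty$. More precisely:*

*(a) If a rule has long-run coverage on all bounded trajectories, then on every bounded trajectory with $v\equiv0$,*

$$\limsup_k q'_k\ge\frac{\rho}{\sqrt2}\cos\frac{\pi\alpha}2-\limsup_k s_k.$$

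*(b) If $\rho<\infty$, there is a constant $\kappa$, depending only on $(A,E,C,H)$, with the following property. Run Algorithm 1 with $K\eta_K\to\infty$ and $\eta_K\log K\to0$. Let $\xi^\circ$ be bounded, and let $b\ge0$ satisfy $\eta_KX_K(\xi^\circ,b)\to0$ and $b+\kappa\varepsilon<\bar q$. Then the algorithm has long-run coverage, a recovering controller has long-run safety, and*

$$\limsup_K q_K\le b+\kappa\varepsilon. \tag{12}$$

The proof rests on the fact that two explanations can differ substantially only near the ends of the record.

**Lemma 1.** *If $\rho<\infty$, there are constants $\kappa\ge0$ and $c,\beta>0$ with the following property. Let two trajectories of (10) have the same data on $[0,T]$, where $T\ge1$. Let $\chi(t)$ be the difference of their states, and put $D=\max_{[0,T]}\|\chi\|$. Then*

$$\|H\chi(t)\|\le\kappa\varepsilon+cD\big(T^{-1}+e^{-\beta t}+e^{-\beta(T-t)}\big),\qquad 0\le t\le T.$$

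*Proof.* Below, $c$ denotes constants that are independent of $T$ and of the trajectories, and $\partial$ is the distributional derivative. Put $z=H\chi$. Equality of the outputs gives $\|C\chi\|\le2\varepsilon$.

**Step 1: Eliminating the disturbance.** Choose $G$ so that $A_G=A+EG$ is Hurwitz. On $(0,T)$ we have $(\partial-A_G)\chi=E\nu$ for some distribution $\nu$. Define

$$a(s)=\det(sI-A_G),\quad N_y(s)=C\operatorname{adj}(sI-A_G)E,\quad N_z(s)=H\operatorname{adj}(sI-A_G)E.$$

Then $a(\partial)C\chi=N_y(\partial)\nu$ and $a(\partial)z=N_z(\partial)\nu$.

Every vector $\chi_0=\operatorname{adj}(i\omega I-A_G)E\nu_0$ satisfies $(i\omega I-A)\chi_0\in\operatorname{im}E$. Scaling $\chi_0$ in (11) shows that $\ker N_y(i\omega)\subseteq\ker N_z(i\omega)$. If $\varepsilon>0$, it also shows that

$$\|N_z(i\omega)\nu_0\|\le(\rho/\varepsilon)\|N_y(i\omega)\nu_0\|. \tag{13}$$

Take a full-rank factorization $N_y=UV$ over the real rational functions. Write $U^\sim(s)=U(-s)^\top$, and set

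$$N_y^\dagger=V^\sim(VV^\sim)^{-1}(U^\sim U)^{-1}U^\sim,\qquad M=N_zN_y^\dagger.$$

If $N_y=0$, set $N_y^\dagger=0$. For all but finitely many $\omega$, the matrix $N_y^\dagger(i\omega)$ is the Moore–Penrose inverse of $N_y(i\omega)$. The kernel inclusion gives $MN_y=N_z$ at those points, and hence identically. Write $M=N/m$, where $m$ is the least common denominator. Then

$$a(\partial)\big(m(\partial)z-N(\partial)C\chi\big)=0\quad\text{on }(0,T). \tag{14}$$

**Step 2: Removing the noise.** Suppose $\varepsilon>0$. By (13), $M$ is bounded on the imaginary axis, so $M$ is proper and $m$ has no imaginary root. By partial fractions, $M(i\omega)$ is the Fourier transform of a matrix measure $\mu$ on $\mathbb R$ with finite total variation $\|\mu\|$. Put $\hat z=\mu*(\mathbf 1_{[0,T]}C\chi)$ and $\kappa=2\|\mu\|$. Then $m(\partial)\hat z=N(\partial)C\chi$ on $(0,T)$, and $\|\hat z\|\le\min(\kappa\varepsilon,cD)$.

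If $\varepsilon=0$, then $C\chi=0$. In this case put $\hat z=0$; the value of $\kappa$ is immaterial.

In both cases, (14) shows that $\psi=z-\hat z$ solves $p(\partial)\psi=0$, where $p=am$. Also $\|\psi\|\le cD$.

**Step 3: Modes off the imaginary axis.** Write $\psi=\sum_\lambda\psi_\lambda$ over the distinct roots of $p$, where $\psi_\lambda$ is $e^{\lambda t}$ times a polynomial of degree less than $\deg p$. The solution space is finite dimensional, and the maps $\psi\mapsto\partial^j\psi_\lambda$ commute with translations. Equivalence of norms on a unit interval therefore gives

$$\|\partial^j\psi_\lambda(t)\|\le cD\qquad(0\le t\le T,\ \ 0\le j\le\deg p). \tag{15}$$

Choose $\beta>0$ smaller than every nonzero $|\operatorname{Re}\lambda|$. If $\operatorname{Re}\lambda<0$, solving forward from $0$ gives $\|\psi_\lambda(t)\|\le cDe^{-\beta t}$. If $\operatorname{Re}\lambda>0$, solving backward from $T$ gives $\|\psi_\lambda(t)\|\le cDe^{-\beta(T-t)}$.

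**Step 4: Modes on the imaginary axis.** A root $\lambda=i\omega$ can occur only when $\varepsilon=0$, and then $\psi=z$. Let $\Pi$ be the orthogonal projection onto $(\operatorname{im}E)^\perp$. Since $\rho<\infty$,

$$\ker C\cap\ker\big(\Pi(i\omega I-A)\big)\subseteq\ker H.$$

Hence $H=\Lambda_1C+\Lambda_2\Pi(i\omega I-A)$ for some complex matrices $\Lambda_1,\Lambda_2$. Using $C\chi=0$ and $\partial\Pi\chi=\Pi A\chi$, we obtain

$$e^{-i\omega t}z=-\partial\big(e^{-i\omega t}\Lambda_2\Pi\chi\big).$$

Thus $e^{-i\omega t}z$ has a primitive bounded by $cD$ on $[0,T]$.

The same holds for $e^{-i\omega t}\psi_{\lambda'}$ when $\lambda'\ne i\omega$. Indeed, on the modes of $\lambda'$, the operator $\partial-i\omega$ is a nonzero scalar plus a nilpotent operator. Its inverse is a fixed polynomial in $\partial$ of degree less than $\deg p$, so (15) bounds the primitive $e^{-i\omega t}(\partial-i\omega)^{-1}\psi_{\lambda'}$.

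By subtraction, the polynomial $e^{-i\omega t}\psi_{i\omega}(t)$ has a primitive bounded by $cD$ on $[0,T]$. Rescaling to $[0,1]$ and using equivalence of norms on polynomials of bounded degree gives $\|\psi_{i\omega}\|\le cD/T$. Adding the bounds on $\hat z$ and on all modes proves the lemma. ∎

*Proof of Theorem 2.* (a) Take $(\omega,\chi)$ as in (11) with $H\chi\ne0$. If there is no such pair, the claim is trivial. After multiplying $\chi$ by $i$ if necessary, we have $\|\operatorname{Re}H\chi\|\ge\|H\chi\|/\sqrt2$.

Let $x_h(t)=\operatorname{Re}(\chi e^{i\omega t})$. Then $\dot x_h-Ax_h\in\operatorname{im}E$ and $\|Cx_h\|\le\varepsilon$. Given a bounded trajectory $\xi$ with $v\equiv0$, add $x_h$ to its state, adjust $w$ accordingly, and use the noise $-Cx_h$. This gives a bounded trajectory $\xi'\in\Omega$ with the same data, and hence the same margins.

Fix $\alpha'\in(\alpha,1)$ and put $\sigma=\|H\chi\|\cos(\pi\alpha'/2)/\sqrt2$. The component of $Hx_h$ along $\operatorname{Re}H\chi$ is a sinusoid, or a constant, of amplitude at least $\|H\chi\|/\sqrt2$. So the times with $\|Hx_h\|\ge\sigma$ have lower density at least $\alpha'$. The same holds for the indices $k$ such that $[t_k,t_{k+1}]\subseteq W_k$ contains one of these times. For these indices, $s_k(\xi')\ge\sigma-s_k(\xi)$.

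Long-run coverage on $\xi'$ therefore forces $\limsup q'_k\ge\sigma-\limsup s_k(\xi)$. Let $\alpha'\downarrow\alpha$ and take the supremum in (11).

(b) The hypotheses give $X_K(\xi^\circ,b)=o(K)$. Since $\mathbf 1(s_k>q_k)\le\ell_k$, coverage and safety follow from (5).

Fix $\delta>0$ with $b'=b+\kappa\varepsilon+\delta\le\bar q$. Let $\xi\in\Omega_K$ satisfy $|\xi|_K\le K\eta_K$. Apply Lemma 1 to $\xi$ and $\xi^\circ$, with $T=K\Delta t$ and $D\le K\eta_K+O(1)$. For large $K$ we have $cD/T\le\delta/3$. Each exponential term is at most $\delta/3$ except within distance $O(\log K)$ of an endpoint. Hence $s_k(\xi)\le s_k(\xi^\circ)+\kappa\varepsilon+\delta$ for all but $O(\log K)$ indices $k\le K-P$, uniformly in $\xi$. Therefore

$$\bar X_K(b')\le X_K(\xi^\circ,b)+O(\log K).$$

Now (7) gives $\limsup q_K\le b'$. Letting $\delta\downarrow0$ proves (12).

Finally, (a) rules out bounded margins when $\rho=\infty$. When $\rho<\infty$, part (b) with $\bar q=\infty$ and $b=\sup_ks_k(\xi^\circ)$ supplies the required rule. ∎

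**Remark 4.** Suppose $\varepsilon=0$, $\rho<\infty$, and $\bar q=\infty$. Then (12) matches every procedure whose miscoverage excess on the bounded trajectory $\xi^\circ$ is $o(1/\eta_K)$, including procedures that see the true state. Indeed, every $b$ above the limit superior of its margins satisfies $\eta_KX_K(\xi^\circ,b)\to0$.

Unknown-input observers need all invisible motions of $Hx$ to decay [21], [22]. Here exponentially growing invisible motions are also harmless, because calibration looks back at the record. Step 2 uses the same two-sided inverse as stable inversion [23].

## IV. Examples

The examples are analytical. We report no numerical experiments.

*1) Rough disturbances.* Let the state be measured. Use Proposition 1 with $H=I$, zero size, and $\eta_K=(K+1)^{-1/2}$. Suppose the tracking error $e=x-r$ obeys

$$e(t)=e(0)+\int_0^t\varphi(s,e)\,ds+w(t),\qquad e^\top\varphi(s,e)\le-\lambda\|e\|^2,$$

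where $\lambda>0$ and $\varphi$ is $L$-Lipschitz in $e$. Suppose also that the integral scores of $w$ are at most $B$.

Let $\zeta(t)=\int_0^te^{-\lambda(t-s)}dw(s)$. On a subinterval $[t',t'']$ of a window, integration by parts writes $\int_{t'}^{t''}e^{-\lambda(t''-s)}dw(s)$ as a weighted average of the increments $w(t'')-w(s)$. Its norm is thus at most $B$. Cutting $[0,t]$ at multiples of $T_p$ gives $\|\zeta\|\le2B/(1-e^{-\lambda T_p})$.

The difference $\tilde e=e-\zeta$ satisfies $\dot{\tilde e}=\varphi(t,\tilde e+\zeta)+\lambda\zeta$, so

$$\tilde e^\top\dot{\tilde e}\le-\lambda\|\tilde e\|^2+(L+\lambda)\|\tilde e\|\|\zeta\|.$$

By comparison,

$$\limsup_k s_k\le b_0:=\frac{2(2+L/\lambda)B}{1-e^{-\lambda T_p}}.$$

If $b_0<\bar q$, Theorem 1 gives an unsafe fraction of at most $\alpha+O(K^{-1/2})$ and a tube radius with $\limsup q_K\le b_0$. For $d=D\sin\omega t$ we may take $B=2D/\omega$, so the radius is $O(D/\omega)$. In contrast, any pointwise disturbance bound, including that of [1], is at least $D$ on each covered window once $\omega T_p\ge\pi$.

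Unbounded scores are also allowed. If $\varphi=-\lambda e$ and $w$ is a Brownian motion, then $e$ approaches a stationary ergodic Ornstein–Uhlenbeck process. By the ergodic theorem, (6) holds whenever $\bar q$ exceeds the $(1-\alpha)$-quantile of the stationary score.

*2) Undetected sensor faults.* Use the score (2) with $H=I$ and zero size, and place no bound on $w$. Suppose $y=x$ except on faulty intervals $(t_j,t_{j+1})$, where $y$ is arbitrary. At most one of any $n_f$ consecutive intervals is faulty, and $2P/n_f<\alpha$.

Even when no fault occurs, each window has explanations with arbitrarily large scores. Every guaranteed upper bound on an individual score is therefore infinite, and calibration on such bounds is useless.

A single explanation, however, has at most $|I|/n_f+2$ faults that meet the windows of an interval $I$, and each fault meets at most $P$ windows. Two explanations thus have different scores on at most $2P|I|/n_f+4P$ of these windows. Suppose the true scores exceed some $b\le\bar q$ on at most $(\alpha-2P/n_f)|I|+c_0$ windows of every interval. Then (7) gives

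$$q_K\le b+\eta_K(c_0+4P+\tau).$$

This is why (4) takes the worst case after summing the losses.

*3) Double integrator.* Let $\dot x_1=x_2$ and $\dot x_2=g+d$. The vectors in (11) are the multiples of $(1,i\omega)$, which gives the following cases.

| Measured | Constrained | $\rho$ | Bounded margins without a disturbance bound |
|---|---|---|---|
| $x_1-x_2$ | $x_1$ | $\varepsilon$ | Yes |
| $x_1$ | $x_2$ | $0$ if $\varepsilon=0$, otherwise $\infty$ | Only without noise |
| $x_2$ | $x_1$ | $\infty$ | No |

In the first case, the motion $x_1=x_2=ce^t$ is invisible, so the data give no bound on the current position. Nevertheless $M(s)=1/(1-s)$ and $\|\mu\|=1$, and (12) holds with $\kappa=2$. When $\rho=\infty$, further prior knowledge must be placed in $\Omega$, and Theorem 1 applies to the smaller set.

## V. Conclusion

WB-OCP extends the multi-step safety guarantee of [1] to output measurements, residuals without derivative bounds, and planners that can become infeasible. It requires a recovering controller whose capacity covers the error often enough. The guarantee holds on every path and every interval, and the margin asymptotically matches all rules with sufficiently small slack. For the linear class (10), the condition $\rho<\infty$ characterizes when no disturbance bound is needed.

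Two limitations remain. Efficient approximation of (4) for general nonlinear plants is open. In addition, a positive violation frequency is acceptable only for constraints from which the system can recover.

## References

[1] D. M. Cherenson and D. Panagou, "Staggered integral online conformal prediction for safe dynamics adaptation with multi-step coverage guarantees," arXiv:2604.06058, 2026.

[2] I. Gibbs and E. Candès, "Adaptive conformal inference under distribution shift," *NeurIPS*, 2021.

[3] A. N. Angelopoulos, R. F. Barber, and S. Bates, "Online conformal prediction with decaying step sizes," *ICML*, 2024.

[4] A. Dixit et al., "Adaptive conformal prediction for motion planning among dynamic agents," *L4DC*, 2023.

[5] S. Huriot, I. Tabbara, and H. Sibai, "Safe control using learned safety filters and adaptive conformal inference," arXiv:2604.18482, 2026.

[6] H. Zhou, Y. Zhang, Y. Lyu, and W. Luo, "Safety-critical control under uncertainty via adaptive conformal quantile prediction intervals," arXiv:2609.23280, 2026.

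[7] J. Lekeufack, A. N. Angelopoulos, A. Bajcsy, M. I. Jordan, and J. Malik, "Conformal decision theory: Safe autonomous decisions from imperfect predictions," *ICRA*, 2024.

[8] C. Yeh, N. Zhang, Y. Yue, and A. Wierman, "Online conformal risk control with regret guarantees via constrained online optimization," arXiv:2612.35662, 2026.

[9] J. Choi, Y. Jung, M. Lee, and S. Park, "Online conformal shielding: Safe adaptation under coupled distribution shifts," arXiv:2612.10763, 2026.

[10] L. El Halabi and A. Brandt, "Adaptive conformal inference under delayed feedback: Coverage guarantees and a delay-to-memory diagnostic," arXiv:2609.07251, 2026.

[11] B. Wang, M. Zecchin, and O. Simeone, "Online conformal prediction with corrupted feedback," arXiv:2605.20515, 2026.

[12] J. Skalse, E. Pona, O. Simeone, and N. Paoletti, "Online conformal prediction beyond feedback," arXiv:2608.07139, 2026.

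[13] O. Weisman, N. Shlezinger, and B. Laufer-Goldshtein, "Conformalized Kalman filters for state estimation with trustworthy confidence regions," arXiv:2609.27506, 2026.

[14] N. Jahanshahi and M. Chen, "Control barrier–value functions under partial observability: Safety guarantees via conformal prediction," arXiv:2608.13819, 2026.

[15] G. Pantazis and M. S. Chong, "Set-based state estimation for unknown dynamical systems from noisy output data with probabilistic guarantees," arXiv:2611.19716, 2026.

[16] D. P. Bertsekas and I. B. Rhodes, "Recursive state estimation for a set-membership description of uncertainty," *IEEE Trans. Autom. Control*, 1971.

[17] M. R. James, J. S. Baras, and R. J. Elliott, "Risk-sensitive control and dynamic games for partially observed discrete-time nonlinear systems," *IEEE Trans. Autom. Control*, 1994.

[18] D. V. Lindley, "The theory of queues with a single server," *Proc. Cambridge Philos. Soc.*, 1952.

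[19] D. R. Agrawal, R. Chen, and D. Panagou, "gatekeeper: Online safety verification and control for nonlinear systems in dynamic environments," *IEEE Trans. Robotics*, 2024.

[20] V. Srinivas, "Online conformal prediction with efficiency guarantees," arXiv:2507.02496, 2025.

[21] M. L. J. Hautus, "Strong detectability and observers," *Linear Algebra Appl.*, 1983.

[22] M. Darouach, "Strong functional observability and strong functional detectability: Applications to functional observer design for systems with unknown inputs," arXiv:2611.27296, 2026.

[23] S. Devasia, D. Chen, and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. Autom. Control*, 1996.
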